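# Consistent Roots of the Robust Estimating Equations for Normal Mixture Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Yao, and Boyer (2012) fitted mixtures of linear regressions through estimating equations built on Huber's or Tukey's function. They proved that some root is consistent when the errors are normal, the scale is known, and a derivative matrix is definite. We show that the definiteness condition can fail, and that it is unnecessary outside a small exceptional set. Assume normal errors, a known number of distinct regressions, and covariates that satisfy Hennig's identifiability condition and have a finite third moment. At every parameter value, the derivative matrix is then nonsingular for all but finitely many multiples $\lambda\ge1$ of the tuning constants. For given tuning constants and a common error scale, it is nonsingular at all but isolated values of that scale. Whenever it is nonsingular, an explicit rule selects, and an explicit algorithm computes, a strongly consistent and asymptotically normal root. The scales may be estimated, and the components may overlap heavily. The exceptions cannot be removed: in an identifiable two-component model with known scale, no consistent estimate solves the equations with limiting probability above one half.

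**Key words:** EM algorithm; Estimating equations; Mixture regression models; Multiple roots; Robust regression.

## 1 Introduction

A mixture of linear regressions describes a population made of $m$ unobserved groups, each with its own regression. Let $\mathbf x\in\mathbb R^p$ be a covariate vector, let $Z$ be a group label with $P(Z=j)=\pi_j$, and let $e\sim N(0,1)$, all three independent. The response $y=\mathbf x^T\beta_Z+\sigma_Ze$ has conditional density

$$f(y\mid\mathbf x;\theta)=\sum_{j=1}^m\frac{\pi_j}{\sigma_j}\phi(r_j),\qquad r_j=\frac{y-\mathbf x^T\beta_j}{\sigma_j},\tag{1.1}$$

where $\phi$ is the standard normal density. The parameter can be recovered only up to relabelling of the groups. Hennig (2000) gave conditions under which there is no other ambiguity.

Because maximum likelihood in (1.1) is sensitive to outliers, Bai, Yao, and Boyer (2012) put an M-estimate into the M step of the EM algorithm. The fixed points of their algorithm solve a system of estimating equations. Their Theorem 2.1 states that some root of this system is consistent, and their Theorem 2.2 that this root is asymptotically normal. Both theorems take the scale as known and assume that the derivative matrix of the population equations is definite (their condition A4). That condition was not verified. The choice among several roots and the consistency of the computed root were left open.

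Other robust fits use trimming (Neykov et al., 2007) or $t$ errors (Yao, Wei, and Yu, 2014). For estimates defined by a criterion, see also Clarke and Heathcote (1994), who obtained an asymptotically normal root of minimum distance equations for univariate normal mixtures, and the risk bounds of Lecestre (2023). For EM-type estimates, Gonzalez et al. (2021) proved Fisher consistency of a related clustering method. Ma et al. (2018) proved asymptotic normality with an unspecified error density, assuming that their algorithm has a unique limit near the truth. Zhang and Hao (2026) proved local convergence of a robust EM algorithm, assuming local strong concavity and a stability condition. We know of no result showing that the equations of Bai, Yao, and Boyer are nondegenerate for general overlapping components. Their derivative matrix is a cross-covariance of two different random vectors, so identifiability does not make it nonsingular.

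In this article, we prove that the matrix is nonsingular apart from isolated values of the tuning constants or of a common scale. We assume normal errors, Hennig's condition, and a third moment of $\mathbf x$. The proof shows that the determinant is analytic in the tuning constants and the scale, although the estimating function is not smooth and the covariates may be unbounded. Outside the exceptional values we identify the consistent root, compute it, and bound its change under a small amount of contamination. We also show that A4 fails for two strongly overlapping components, and that at an exceptional value a consistent root need not exist.

Section 2 gives the estimate and the main results. Section 3 contains two examples on their sharpness, and Section 4 discusses their limitations. The conditions and all proofs are in the Appendix.

## 2 Robust Estimating Equations for Mixture Regression Models

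### 2.1 The existing estimate

We treat three versions of (1.1). The scales are *known* ($\sigma_j=\sigma$ is given), *common* ($\sigma_j=\sigma$ is unknown), or *separate* (all $\sigma_j$ are unknown). The vector $\theta$ lists $\pi_1,\dots,\pi_{m-1}$, then $\beta_1,\dots,\beta_m$, then the unknown scales. It ranges over the open set $\Theta$ on which all proportions and scales are positive. Its true value is $\theta_0$.

For weight functions $W,\widetilde W$ and a number $\lambda>0$, put

$$\psi(t)=tW(t/\lambda),\qquad\rho(t)=t^2\widetilde W(t/\lambda),\qquad b=\mathrm E\rho(e),\qquad\chi=\rho-b.$$

In Bai, Yao, and Boyer (2012), $\lambda=1$, $\psi$ is Huber's function with constant 1.345 or the bisquare with constant 4.685, and $\rho$ is a multiple of the bisquare loss with constant 1.56. The factor $\lambda$ multiplies these constants. With the loss scaled to have maximum one, they round $b$ to $1/2$; we keep its exact value.

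Let $p_j=\pi_j\sigma_j^{-1}\phi(r_j)/f$ be the classification probabilities, and write $p_{ij},r_{ij}$ for the values at the $i$th observation $\mathbf z_i=(\mathbf x_i,y_i)$.

**Algorithm 1** (Bai, Yao, and Boyer, 2012). Repeat the following steps, omitting the last update if $\sigma$ is known.

*E step:* Evaluate $p_{ij}$ and $r_{ij}$ at the current $\theta$.

*M step:* Set

$$\pi_j^+=\frac1n\sum_ip_{ij},\qquad\beta_j^+=\beta_j+\sigma\Big\{\sum_ip_{ij}W(r_{ij}/\lambda)\mathbf x_i\mathbf x_i^T\Big\}^{-1}\sum_ip_{ij}\mathbf x_i\psi(r_{ij}),$$

$$(\sigma^+)^2=\frac{\sigma^2}{nb}\sum_{i,j}p_{ij}\,\rho\Big(\frac{y_i-\mathbf x_i^T\beta_j^+}{\sigma}\Big).$$

Let $\Psi(\mathbf z,\theta)$ be the column vector with blocks

$$(p_j-\pi_j)_{j<m},\qquad(p_j\mathbf x\psi(r_j))_{j\le m},\qquad(p_j\chi(r_j))_{j\le m}.$$

The last block is replaced by its sum for a common scale and is omitted for a known scale. We study the equations

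$$S_n(\theta)=\frac1n\sum_{i=1}^nw(\mathbf x_i)\Psi(\mathbf z_i,\theta)=0.\tag{2.1}$$

For $w\equiv1$ these are the fixed point equations of Algorithm 1. A weight of Mallows type (Hampel et al., 1986), such as $w(\mathbf x)=\min\{1,(c/\|\mathbf x\|)^3\}$, adds protection against leverage points.

### 2.2 Choice and computation of the root

Let $F(\cdot\mid\mathbf x;\theta)$ be the distribution function of (1.1), and define

$$D_n(\theta)=\sup_{\mathbf u,t}\Big|\frac1n\sum_iw(\mathbf x_i)1\{\mathbf x_i\le\mathbf u\}\big[1\{y_i\le t\}-F(t\mid\mathbf x_i;\theta)\big]\Big|.$$

This is a weighted form of the conditional Kolmogorov distance of Andrews (1997). We call a root of (2.1) *selected* if its value of $D_n$ is within $1/n$ of the infimum over all roots in $\Theta$.

The selected root can be found without listing the roots. Let $\dot\ell=\partial\log f/\partial\theta$ and

$$J_n(\theta)=\frac1n\sum_iw(\mathbf x_i)\,\mathrm E_\theta\{\Psi(\mathbf z,\theta)\dot\ell(\mathbf z,\theta)^T\mid\mathbf x=\mathbf x_i\}.$$

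Fix finite grids $\Theta_1\subset\Theta_2\subset\cdots$ whose union is dense in $\Theta$.

**Algorithm 2.**

*Step 1:* Let $\theta^{(0)}$ minimize $D_n$ over $\Theta_n$.

*Step 2:* Iterate $\theta^{(k+1)}=\theta^{(k)}+J_n(\theta^{(0)})^{-1}S_n(\theta^{(k)})$. Return $\theta^{(0)}$ if a step is undefined.

Selecting a root by an auxiliary criterion and iterating from a consistent estimate are established devices; see Clarke (1983) and Small, Wang, and Yang (2000). Their usual justification needs a nonsingular derivative matrix, which Theorem 2.1 supplies.

### 2.3 Asymptotic results

Conditions C1–C3 are stated in the Appendix. They require model (1.1) with distinct $\beta_j$, covariates not concentrated on $m$ hyperplanes, and $\mathrm E\{w(\mathbf x)\|\mathbf x\|^3\}<\infty$. They also place $\psi$ and $\rho$ in a class of bounded piecewise polynomials that contains the choices above. With everything evaluated at $\theta_0$, let

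$$J=\mathrm E(w\Psi\dot\ell^T),\qquad B=\mathrm E(w^2\Psi\Psi^T).$$

The derivative matrix of the population equations is $-J$.

**Theorem 2.1.** *Assume C1–C3.*

*a) For every $\theta_0$, only finitely many $\lambda\ge1$ give $\det J=0$.*

*b) Fix $\lambda$, the proportions and the regression coefficients, and let the true scales be $s\sigma_1,\dots,s\sigma_m$. For separate scales, assume also that $P(\mathbf x^T\beta_j=\mathbf x^T\beta_l)=0$ for $j\ne l$. Then $\det J>0$ for all small $s$, and every bounded interval contains only finitely many $s>0$ with $\det J=0$.*

Part b) applies in particular to the recommended tuning constants. Part a) shows that no parameter value has to be excluded. If $\lambda$ is drawn uniformly from $[1,1.01]$, independently of the data, then at every $\theta_0$ we have $\det J\ne0$ with probability one.

**Theorem 2.2.** *Assume C1–C3 and $\det J\neq0$. There is a closed ball $\mathcal N$ centered at $\theta_0$ such that, with probability one, the following hold for all large $n$.*

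*a) Equation (2.1) has exactly one root $\hat\theta_n$ in $\mathcal N$, and $\hat\theta_n\to\theta_0$.*

*b) Every selected root is a relabelling of $\hat\theta_n$.*

*c) After relabelling, the iterates of Algorithm 2 satisfy $\|\theta^{(k)}-\hat\theta_n\|\le2^{-k}\|\theta^{(0)}-\hat\theta_n\|$.*

**Theorem 2.3.** *Assume C1–C3. If $\det J\ne0$, then*

$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N\big(0,\;J^{-1}B(J^{-1})^T\big).$$

*If $\det J=0$, then for every $M$ the probability that (2.1) has a root within $M/\sqrt n$ of $\theta_0$ tends to zero.*

Thus $\det J\ne0$ is necessary and sufficient for a root-$n$ consistent root. These results need no lower bound on the separation of the components, no compact parameter space, and no supplied initial value.

**Robustness:** Suppose that the observations with $i\in I$ are replaced by arbitrary points $(\mathbf x_i',y_i')$, and put

$$\tau=\frac1n\sum_{i\in I}\big\{w(\mathbf x_i)(1+\|\mathbf x_i\|^2)+w(\mathbf x_i')(1+\|\mathbf x_i'\|^2)\big\}.$$

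For the Mallows weight above, $\tau$ is at most a constant times $|I|/n$, wherever the new points lie.

**Theorem 2.4.** *Assume C1–C3 and $\det J\ne0$. There are constants $\tau_0,C>0$, depending on the model, such that with probability one, for all large $n$, the following holds for every replacement with $\tau\le\tau_0$. The altered equations have a root. Every selected root, and every limit point of Algorithm 2 on the altered data, is within $C\tau$ of $\hat\theta_n$ after relabelling.*

**Convergence of Algorithm 1:** When the noise is small, the original iteration can replace Step 2.

**Theorem 2.5.** *Assume C1–C3, $w\equiv1$, and a known or common scale. Fix $\lambda$, the design, the proportions and the regression coefficients. If the true $\sigma$ is small enough, then with probability one, for all large $n$, Algorithm 1 started at the value $\theta^{(0)}$ of Step 1 converges geometrically to a relabelling of $\hat\theta_n$.*

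## 3 Examples

Both examples are analytic, and both have a known scale, as in the theorems of Bai, Yao, and Boyer (2012). They apply to every $\psi$ allowed by C3, including the two recommended functions.

**Example 1.** Consider two components that overlap strongly.

**Proposition 3.1.** *Assume C1–C3, $m=2$, a known scale, and $\mathrm E\{w(\mathbf x)\|\mathbf x\|^5\}<\infty$. Fix $\lambda,\pi_1,\beta_1,\beta_2$. For all large $\sigma$, $\det J<0$ and $J$ is neither positive nor negative definite. The set of $\sigma$ with $\det J=0$ is finite and nonempty.*

For all large $\sigma$, therefore, A4 is false while Theorems 2.2–2.4 apply.

**Example 2.** At an exceptional value even the existence of a consistent root can fail, so A4 cannot simply be deleted.

**Proposition 3.2.** *Fix $\psi$ as in C3, and let $w\equiv1$, $m=p=2$, with $\sigma=1$ known. There are a three-point design and a parameter $\theta_0$ satisfying C1 such that every sequence of estimates $\tilde\theta_n\xrightarrow{p}\theta_0$ has*

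$$\limsup_{n\to\infty}P\{S_n(\tilde\theta_n)=0\}\le\tfrac12 .$$

## 4 Discussion

Under C1–C3, and apart from the exceptional values in Theorem 2.1, the robust equations have a consistent root that can be recognized and computed from the data, with the scales known or estimated.

The results are pointwise in $\theta_0$. Near an exceptional value the asymptotic variance is large, and a nearly singular $J_n$ is a reason to change $\lambda$. We do not locate the exceptional values numerically. Step 1 of Algorithm 2 is a finite search, but we make no claim about its cost.

Theorem 2.5 is confined to small noise. When $\det J<0$, the matrix $L$ in its proof has a real eigenvalue greater than one, which is why Algorithm 2 uses a different iteration. Finally, consistency is proved only for normal errors. For contaminated data, Theorem 2.4 bounds the error but does not say that it vanishes.

## Appendix

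**Technical Conditions:**

**C1.** The $\mathbf z_i$ are i.i.d. from (1.1) with parameter $\theta_0\in\Theta$, and the true $\beta_j$ are distinct. For any nonzero vectors $v_1,\dots,v_m$, $P(\mathbf x^Tv_j\ne0\text{ for all }j)>0$.

**C2.** The function $w$ is measurable, positive and bounded, and $\mathrm E\{w(\mathbf x)\|\mathbf x\|^3\}<\infty$.

**C3.** The functions $W,\widetilde W$ are continuous, even, nonnegative, nonincreasing on $[0,\infty)$, and equal to one at zero. The functions $\psi_1(t)=tW(t)$ and $\rho_1(t)=t^2\widetilde W(t)$ are bounded and piecewise polynomial with finitely many knots, and $\rho_1$ is nondecreasing on $[0,\infty)$.

The design condition in C1 is Hennig's: more than $m$ hyperplanes are needed to cover the covariates. Bai, Yao, and Boyer state it with at least $m$. By C3, $\psi_1$ and $\rho_1$ are Lipschitz and are constant on their two unbounded pieces.

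Below, $C$ denotes a constant that may change from line to line. Let $H_1(t)=t$, $H_2(t)=t^2-1$ and $H_3(t)=t^3-3t$. We use

$$\gamma_1=\mathrm E\{\psi(e)e\}>0,\qquad\gamma_2=\mathrm E\{\chi(e)H_2(e)\}=\mathrm E\{e\rho'(e)\}>0,$$

$$\gamma_3=\mathrm E\{\psi(e)H_3(e)\}=\mathrm E\big[\{W(e/\lambda)-W(\sqrt3/\lambda)\}e^2(e^2-3)\big]<0.$$

The last sign holds because $W$ is nonincreasing in $|t|$ and not constant.

Let $\Psi^0$ be $\Psi$ with $(\psi,\chi)$ replaced by $(H_1,H_2)$. Differentiation gives $\dot\ell=\Lambda\Psi^0$, where $\Lambda$ is block diagonal and positive definite. Its first block is $Q^{-1}$, with $Q=(\pi_j1\{j=l\}-\pi_j\pi_l)_{j,l<m}$, and the rest is diagonal with entries $1/\sigma_j$. Hence

$$J=\Gamma\Lambda,\qquad\Gamma=\mathrm E(w\Psi\Psi^{0T}),$$

and $\det J$ has the sign of $\det\Gamma$. In calculating $\Gamma$ and the limit of $D_n$, we normalize $\mathrm Ew=1$ and absorb $w$ into the law of $\mathbf x$. This preserves C1.

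Let $E_j=\{\mathbf x:\mathbf x^T\beta_j\ne\mathbf x^T\beta_l\text{ for all }l\ne j\}$. Condition C1 gives

$$P(E_j)>0,\qquad\text{and }\mathbf x^Tv=0\text{ a.s. on }E_j\text{ only if }v=0.\tag{A.1}$$

**Lemma 1.** *The matrices $B$ and $\Gamma^0=\mathrm E(w\Psi^0\Psi^{0T})$ are positive definite.*

*Proof.* Since $\sum_jp_j=1$, a nontrivial linear combination of the coordinates of $\Psi$ has the form

$$\sum_jp_j\{a_j+\mathbf x^Tv_j\psi(r_j)+c_j\chi(r_j)\},$$

with some $(a_j,v_j,c_j)\ne0$. Suppose that it vanishes almost surely. For almost every $\mathbf x$ it then vanishes for all $y$.

Multiply by $f$. Between consecutive knots we obtain a sum of polynomials in $y$ times normal densities. Distinct normal densities are linearly independent over the polynomials, and for $\mathbf x\in E_j$ the $j$th density differs from all the others. Thus $a_j+\mathbf x^Tv_j\psi+c_j\chi\equiv0$ for almost every $\mathbf x\in E_j$. The functions $1,\psi,\chi$ are linearly independent, so (A.1) gives $(a_j,v_j,c_j)=0$ for every $j$, a contradiction. The same argument applies to $\Psi^0$. ∎

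**Lemma 2.** *When the true scales are $s\sigma_1,\dots,s\sigma_m$, the matrix $\Gamma$ is real analytic in $(s,\lambda)\in(0,\infty)^2$.*

*Proof.* In an integral against $p_jf$, substitute $y=\mathbf x^T\beta_j+s\sigma_jt$. Then

$$r_l=\kappa_lt+\nu_l/s,\qquad p_l=\frac{\alpha_l\phi(r_l)}{\sum_i\alpha_i\phi(r_i)},$$

where $\kappa_l=\sigma_j/\sigma_l$, $\nu_l=\mathbf x^T(\beta_j-\beta_l)/\sigma_l$ and $\alpha_l=\pi_l/\sigma_l$. In particular, $r_j=t$. Each entry of $\mathrm E(\Psi\Psi^{0T}\mid\mathbf x)$ is a linear combination of integrals

$$\mathcal I=\int k(t/\lambda)\,g(t,s)\,dt,\qquad g(t,s)=R(r_l)\,p_l\,\phi(t),$$

with $k\in\{1,\psi_1,\rho_1\}$ and $R\in\{1,H_1,H_2\}$. The coefficients are polynomials in $\lambda$, $b$ and $\mathbf x$, of degree at most two in $\mathbf x$. Also, $b/\lambda^2$ is a sum of such integrals.

Fix $(s_0,\lambda_0)$. It suffices to extend $\mathcal I$ to a bounded holomorphic function on a complex neighborhood of this point, with the neighborhood and the bound independent of the real numbers $\nu_l$. Integration over $\mathbf x$ then preserves holomorphy. Choose $t_0>0$ such that $k$ is constant on $[t_0,\infty)$ and on $(-\infty,-t_0]$.

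*The central part.* For bounded complex $t$ and complex $s$ near $s_0$, every $r_i$ lies in a region

$$\{\zeta:|\mathrm{Im}\,\zeta|\le C+|\mathrm{Re}\,\zeta|/2\}$$

that does not depend on $\nu$. On this region $\phi$ times any polynomial is bounded. Since $\partial_tr_i=\kappa_i$ and $\partial_sr_i=-(r_i-\kappa_it)/s$, the denominator $\sum_i\alpha_i\phi(r_i)$ has first derivatives bounded uniformly in $\nu$. For $s=s_0$ and real $|t|\le2\lambda_0t_0$, it is at least $\alpha_j\phi(2\lambda_0t_0)$.

Thus $g$ is holomorphic and bounded on a complex neighborhood of $[-2\lambda_0t_0,2\lambda_0t_0]\times\{s_0\}$, uniformly in $\nu$. This extends the central part of $\mathcal I$, which equals $\lambda\int_{-t_0}^{t_0}k(t)g(\lambda t,s)\,dt$.

*The tails.* With $u_0=\lambda_0t_0s_0$, the right tail is $k(t_0)$ times

$$\int_{\lambda t_0}^{u_0/s}g(t,s)\,dt+\frac1s\int_{u_0}^\infty g(u/s,s)\,du.$$

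The first integral runs along a short segment near $\lambda_0t_0$, so the preceding argument covers it. In the second, $u$ stays real. Put

$$\zeta=\frac1{2s^2},\qquad d_i=(\kappa_iu+\nu_i)^2-\min_l(\kappa_lu+\nu_l)^2\ge0.$$

Then $p_l=\alpha_l\exp(-\zeta d_l)/\sum_i\alpha_i\exp(-\zeta d_i)$. At $s=s_0$ this denominator is at least $\min_i\alpha_i$. Near $s_0$ its derivative in $\zeta$ is bounded uniformly in the $d_i$, because $\mathrm{Re}\,\zeta$ stays above a positive constant. It is therefore bounded away from zero on a fixed neighborhood of $s_0$.

Finally, $(\kappa_lu+\nu_l)^2\le d_l+u^2$, so

$$|g(u/s,s)|\le C(1+u^2)\exp\{-u^2/(4s_0^2)\}.$$

The second integral is thus holomorphic and bounded, uniformly in $\nu$. The left tail is treated in the same way. ∎

**Proof of Theorem 2.1:** a) As $\lambda\to\infty$, we have $\psi(t)\to t$, $\rho(t)\to t^2$ and $b\to1$, with $|\psi(t)|\le|t|$ and $0\le\rho(t)\le t^2$. Dominated convergence gives $\Gamma\to\Gamma^0$. By Lemma 1, $\det\Gamma>0$ for all large $\lambda$. By Lemma 2, its zeros have no accumulation point in $(0,\infty)$. Hence only finitely many lie in $[1,\infty)$.

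b) Write $y=\mathbf x^T\beta_Z+s\sigma_Ze$ and let $s\to0$. We have $p_l\le\min[1,C\exp\{(e^2-r_l^2)/2\}]$, and hence $p_lr_l^2\le e^2+C$. If $\mathbf x^T\beta_l\ne\mathbf x^T\beta_Z$, then $p_l(1+r_l^2)\to0$. Otherwise $r_l=e$ almost surely, because the scales are equal or $l=Z$. Consequently,

$$p_l\to\bar p_l=P(Z=l\mid\mathbf x,\mathbf x^T\beta_Z),$$

and $(\mathbf x,\bar p)$ is independent of $e$. Dominated convergence gives

$$\Gamma\to\mathrm{diag}(G_1,\gamma_1G_2,\gamma_2G_3).\tag{A.2}$$

Here $G_1,G_2,G_3$ are the second moment matrices of $(\bar p_j-\pi_j)_{j<m}$, $(\bar p_j\mathbf x)_{j\le m}$ and $(\bar p_j)_{j\le m}$. For a common scale $G_3=1$, and for a known scale it is absent. The off-diagonal blocks vanish because $\psi,\chi,H_1,H_2$ have mean zero, with $\psi,H_1$ odd and $\chi,H_2$ even.

On the event $\{Z=j,\ \mathbf x\in E_j\}$, $\bar p$ is the $j$th unit vector. So (A.1) shows that each $G_i$ is positive definite. Hence $\det\Gamma>0$ for small $s$, and Lemma 2 completes the proof. ∎

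**Lemma 3.** *Let $g(\mathbf z,\cdot)$ be Lipschitz on a ball about $\theta_0$, with an integrable Lipschitz constant. For almost every $\mathbf z$, let it be continuously differentiable on a neighborhood of $\theta_0$ that may depend on $\mathbf z$. Write $\dot g(\mathbf z)$ for its derivative at $\theta_0$. For each $\varepsilon>0$ there is a ball about $\theta_0$ on which, almost surely for all large $n$,*

$$\theta\mapsto\frac1n\sum_ig(\mathbf z_i,\theta)-(\mathrm E\dot g)\theta$$

*is $\varepsilon$-Lipschitz. This applies to $g=w\Psi$, for which $\mathrm Eg(\mathbf z,\theta_0)=0$ and $\mathrm E\dot g=-J$.*

*Proof.* Let $\omega_\delta(\mathbf z)$ be the Lipschitz constant of $g(\mathbf z,\theta)-\dot g(\mathbf z)\theta$ on the ball of radius $\delta$. Dominated convergence gives $\mathrm E\omega_\delta\to0$ as $\delta\to0$. The first claim follows from the strong law applied to $\omega_\delta$ and $\dot g$.

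Near $\theta_0$ we have $|r_j|\le C(\|\mathbf x\|+|e|)$. So $w\Psi$ has Lipschitz constant at most $Cw(\mathbf x)(1+\|\mathbf x\|+|e|)^3$. Almost surely, no residual at $\theta_0$ is a knot.

Since $\mathrm E\psi(e)=\mathrm E\chi(e)=0$, we have $\int\Psi(\mathbf z,\theta)f(y\mid\mathbf x;\theta)\,dy=0$ for all $\theta$. Therefore

$$\mathrm E_{\theta_0}\{\Psi(\mathbf z,\theta)\mid\mathbf x\}=-\int\Psi(\mathbf z,\theta)\{f(y\mid\mathbf x;\theta)-f(y\mid\mathbf x;\theta_0)\}\,dy.\tag{A.3}$$

For fixed $\mathbf x$, $\Psi$ is bounded and continuous, so the derivative of the right side at $\theta_0$ is $-\mathrm E(\Psi\dot\ell^T\mid\mathbf x)$. Multiply by $w$ and integrate. ∎

**Lemma 4.** *Almost surely, $D_n$ converges uniformly on $\Theta$ to a continuous function $D$ with $D(\theta_0)=0$. If $D(\theta_k)\to0$, then $\theta_k$ approaches the set of relabellings of $\theta_0$.*

*Proof.* The orthant indicators and the normal distribution functions evaluated at $(t-\mathbf x^T\beta)/\sigma$ form bounded VC-subgraph classes (van der Vaart and Wellner, 1996, Section 2.6). Their products and convex combinations of $m$ terms have polynomial uniform covering numbers, so the uniform strong law applies. With $w$ absorbed, $D(\theta)$ is the Kolmogorov distance between the laws of $\mathbf z$ under $\theta$ and $\theta_0$. It is continuous by Scheffé's lemma.

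Suppose that $D(\theta_k)\to0$. The laws then converge weakly and are tight. Pass to a subsequence along which the proportions converge, each scale and each $\|\beta_j\|$ has a limit in $[0,\infty]$, and each $\beta_j$ has a limit or a limiting direction.

A component with diverging scale loses all its mass to infinity. A component with bounded scale whose coefficient diverges in direction $v$ loses its mass on $\{\mathbf x^Tv\ne0\}$, which has positive probability. By tightness, both kinds have limiting proportion zero.

The limit law is therefore a mixture of at most $m$ regressions with positive proportions and finite parameters $(\beta_l^*,\sigma_l^*)$. For almost every $\mathbf x$ it equals the true conditional law. That law has no atoms, so all $\sigma_l^*>0$. A finite mixture of univariate normal laws determines its mixing measure (Teicher, 1963). Hence, for each true $\beta_j$, almost surely $\mathbf x^T(\beta_j-\beta_l^*)=0$ for some $l$. By C1, $\beta_j$ equals some $\beta_l^*$. The coefficients thus agree up to relabelling, and taking $\mathbf x\in E_j$ matches the proportions and scales. ∎

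Relabelling is an affine map of $\Theta$. It leaves $f$ and $D_n$ unchanged and multiplies $\Psi$ by a constant invertible matrix. It therefore takes roots to roots and commutes with Step 2 of Algorithm 2.

**Proof of Theorem 2.2:** We use the inverse function argument familiar from Foutz (1977). By Lemma 3, there are a closed ball $\mathcal N$ and a neighborhood $\mathcal J$ of $J$, consisting of matrices with uniformly bounded inverses, with the following property. Almost surely for all large $n$, every map

$$T(\theta)=\theta+\tilde J^{-1}S_n(\theta),\qquad\tilde J\in\mathcal J,$$

is $\frac12$-Lipschitz on $\mathcal N$. Since $S_n(\theta_0)\to0$, these maps eventually send $\mathcal N$ into itself. Their common unique fixed point $\hat\theta_n$ is the only root in $\mathcal N$, and $\|\hat\theta_n-\theta_0\|\le2\|J^{-1}S_n(\theta_0)\|\to0$. This proves a).

At any selected root, $D_n$ is at most $D_n(\hat\theta_n)+1/n$, which tends to zero. By Lemma 4, all selected roots eventually have a relabelling in $\mathcal N$. This proves b).

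The grids increase to a dense set, so $D(\theta^{(0)})\to0$ and, after relabelling, $\theta^{(0)}\to\theta_0$. The summands of $J_n$ are continuous in $\theta$ and bounded on $\mathcal N$ by $Cw(\mathbf x_i)(1+\|\mathbf x_i\|^2)$. Thus $J_n$ converges uniformly on $\mathcal N$ to a continuous function equal to $J$ at $\theta_0$. Eventually $J_n(\theta^{(0)})\in\mathcal J$, and c) follows. ∎

**Proof of Theorem 2.3:** If $\det J\ne0$, Lemma 3 gives

$$0=S_n(\theta_0)-J(\hat\theta_n-\theta_0)+o(\|\hat\theta_n-\theta_0\|).$$

The limit law follows from $\sqrt nS_n(\theta_0)\xrightarrow{d}N(0,B)$.

If $\det J=0$, take a unit vector $v$ with $v^TJ=0$ and fix $\varepsilon>0$. By Lemma 3, for large $n$ a root within $M/\sqrt n$ of $\theta_0$ forces $|v^T\sqrt nS_n(\theta_0)|\le\varepsilon M$. Lemma 1 gives $v^TBv>0$, so the limiting probability of this event tends to zero with $\varepsilon$. ∎

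**Proof of Theorem 2.4:** Primes denote quantities computed from the altered data. The replacement changes $S_n$ and $D_n$ by at most $C\tau$ uniformly on $\Theta$, and $J_n$ by at most $C\tau$ uniformly on $\mathcal N$. For $\tilde J\in\mathcal J$, the continuous map $T'(\theta)=\theta+\tilde J^{-1}S_n'(\theta)$ therefore satisfies

$$\|T'(\theta)-\hat\theta_n\|\le\tfrac12\|\theta-\hat\theta_n\|+C\tau,\qquad\theta\in\mathcal N.\tag{A.4}$$

For small $\tau_0$ and large $n$ it sends $\mathcal N$ into itself. Brouwer's theorem gives a root $\theta'\in\mathcal N$ of $S_n'$. By (A.4), every root in $\mathcal N$ is within $2C\tau$ of $\hat\theta_n$.

At a selected root of $S_n'$, the value of $D$ is at most $D(\theta')+C\tau+o(1)$. At the altered initial value it is at most $C\tau+o(1)$. The $o(1)$ terms do not depend on the replacement. By Lemma 4, after relabelling, both points are as close to $\theta_0$ as we wish when $\tau_0$ is small and $n$ is large. In particular both lie in $\mathcal N$, and the matrix used in Step 2 lies in $\mathcal J$. Applying (A.4) to the root and to the iterates completes the proof. ∎

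**Proof of Theorem 2.5:** For small $\sigma$, Theorem 2.1 gives $\det J\ne0$. Put $\Sigma=\mathrm E\mathbf x\mathbf x^T$ and $\omega=\mathrm EW(e/\lambda)$. The matrix inverted in the update of $\beta_j$, divided by $n$, converges uniformly near $\theta_0$ to a continuous function equal to $\pi_j\omega\Sigma$ at $\theta_0$.

Apply Lemma 3 to $S_n$, and also to the average in the scale update, regarded as a function of $(\theta,\beta^+)$. The expected derivative of the latter in $\beta^+$ is zero, since $\mathrm E\rho'(e)=0$. As $S_n(\hat\theta_n)=0$, for each $\varepsilon>0$ we obtain, on a small ball about $\theta_0$ and for large $n$,

$$\|\theta^+-\hat\theta_n-L(\theta-\hat\theta_n)\|\le\varepsilon\|\theta-\hat\theta_n\|,$$

where

$$L=I-\mathrm{diag}(I,\ \pi_1\omega\Sigma/\sigma,\dots,\pi_m\omega\Sigma/\sigma,\ 2b/\sigma)^{-1}J.$$

The last block is omitted if $\sigma$ is known.

Conjugation by $\Lambda$ turns $L$ into $I-N^{-1}\Gamma$, where $N=\mathrm{diag}(Q,\pi_1\omega\Sigma,\dots,\pi_m\omega\Sigma,2b)$ does not depend on $\sigma$. In (A.2), Jensen's inequality gives $G_1\le Q$ and $G_2\le\mathrm{diag}(\pi_j\Sigma)$. Also $\gamma_1\le\omega$, because $e^2$ and $W(e/\lambda)$ are negatively correlated, and $\gamma_2\le2b$, because $t\rho'(t)\le2\rho(t)$.

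As $\sigma\to0$, the eigenvalues of $L$ therefore tend to points of $[0,1)$. For small $\sigma$, choose a norm in which $\|L\|<1$ and then choose $\varepsilon$ small. Since $\theta^{(0)}\to\theta_0$ after relabelling, the result follows. ∎

The last two proofs expand a mixture about coinciding components, a standard device in mixture asymptotics (see, for example, Chen, 1995). In both, $\pi=\pi_1$, $q=1-\pi$, $K=\psi\phi$ and $K^0=H_1\phi$.

**Proof of Proposition 3.1:** Put $h=1/\sigma$, $a=\mathbf x^T(\beta_1-\beta_2)$, $d=ha$ and $u=h\{y-\mathbf x^T(\pi\beta_1+q\beta_2)\}$. Define

$$\mathcal Ak=\pi k(u-qd)+qk(u+\pi d),\qquad\mathcal Dk=k(u-qd)-k(u+\pi d).$$

The conditional density of $u$ is $g=\mathcal A\phi$. The same constant invertible matrix takes $\Psi$ and $\Psi^0$ to

$$(\mathcal D\phi,\ \mathbf x\mathcal AK,\ \mathbf x\mathcal DK)/g\qquad\text{and}\qquad(\mathcal D\phi,\ \mathbf x\mathcal AK^0,\ \mathbf x\mathcal DK^0)/g.$$

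Since $d$ is linear in $\mathbf x$, a transformation of determinant one replaces $\mathcal D\phi$ in the second vector by

$$R=\mathcal D\phi-d\Big\{\mathcal AK^0+\frac{q-\pi}2\mathcal DK^0\Big\}=\int_{u-qd}^{u+\pi d}K^0(t)\,dt-\frac d2\{K^0(u-qd)+K^0(u+\pi d)\}.$$

This is the error of the trapezoidal rule, so $R=-d^3(H_3\phi)(u')/12$ for some $u'$ between the endpoints.

Divide the three blocks of the first vector by $h,1,h$ and those of the second by $h^3,1,h$. None of these operations changes the sign of the determinant of the cross moment matrix. As $h\to0$, the two vectors tend almost everywhere to

$$(aH_1,\ \mathbf x\psi,\ -a\mathbf xK'/\phi)\qquad\text{and}\qquad(-a^3H_3/12,\ \mathbf xH_1,\ a\mathbf xH_2).$$

To pass to the limit, let $k\in\{\phi,K,K^0\}$. For $0<|d|\le1$, the functions $\mathcal Ak$, $\mathcal Dk/d$ and $R/d^3$ are bounded by $C\phi(u)\exp(2|u|)$, while $g\ge C^{-1}\phi(u)\exp(-|u|)$. This gives convergence of the cross moments for fixed $\mathbf x$. For $|d|>1$, use $g\ge\pi\phi(u-qd)$ and $g\ge q\phi(u+\pi d)$.

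Together these bounds show that, for every $d$, the conditional $L^2$ norms of $\mathcal Ak/g$, $\mathcal Dk/g$ and $R/g$ are at most $C$, $C|d|$ and $C|d|^3$. The rescaled conditional cross moments are thus bounded by $C(1+\|\mathbf x\|^5)$. Their expectations converge to

$$\begin{pmatrix}0&\mathrm E(a\mathbf x^T)&0\\-\gamma_3\mathrm E(a^3\mathbf x)/12&\gamma_1\Sigma&0\\0&0&2\gamma_1\mathrm E(a^2\mathbf x\mathbf x^T)\end{pmatrix},\qquad\Sigma=\mathrm E\mathbf x\mathbf x^T.$$

Since $\mathrm E(a\mathbf x^T)=(\beta_1-\beta_2)^T\Sigma$, the determinant is

$$\frac{\gamma_3\,\mathrm Ea^4}{12\gamma_1}\,\det(\gamma_1\Sigma)\,\det\{2\gamma_1\mathrm E(a^2\mathbf x\mathbf x^T)\},$$

which is negative by C1 and $\gamma_3<0$.

So for large $\sigma$ we have $\det J<0$, and $J$ is not positive definite. The middle block shows that $v^TJv>0$ when $v$ shifts $\beta_1$ and $\beta_2$ by the same nonzero vector. Hence $J$ is not negative definite either. The last assertion follows from Theorem 2.1 b) and continuity in $\sigma$. ∎

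**Proof of Proposition 3.2:** We construct a model in which the values of $S(\theta)=\mathrm E_{\theta_0}\Psi(\mathbf z,\theta)$ near $\theta_0$ lie, to first order, in a half-space.

*The model.* Let $\mathbf x$ take the values $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$ with probabilities proportional to $1$, $th^4$ and $\eta$, where $h,t,\eta>0$. This design satisfies C1. Use coordinates $(\xi_1,\dots,\xi_4,\pi)$ defined by

$$\beta_1=(\mu_1,\ M+\xi_3),\qquad\beta_2=(\mu_2,\ -M+\xi_4),$$

$$\mu_1=h^3\xi_1+qd,\qquad\mu_2=h^3\xi_1-\pi d,\qquad d=h\sqrt{(1+h\xi_2)/(\pi q)}.$$

The true parameter is $\xi=0$, $\pi=1/4$. Convergence below is in $C^2$ on a fixed small neighborhood of this point, uniformly for $t$ in compact subsets of $(0,\infty)$.

*The limiting equations.* At the first design point, the mixing distribution has mean $h^3\xi_1$, variance $h^2+h^3\xi_2$ and third moment $h^3\kappa+O(h^4)$, where $\kappa=(1-2\pi)/\sqrt{\pi q}$. Let $\kappa_0>0$ be the value of $\kappa$ at $\pi=1/4$.

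Apply Taylor's formula in $h$ to $f_\theta(y)/\phi(y)=\sum_j\pi_j\exp(\mu_jy-\mu_j^2/2)$. It shows that $G=(f_\theta-f_{\theta_0})/(h^3f_\theta)$ extends smoothly in $(y,\xi,\pi,h)$ to $h=0$, with each derivative bounded by $C\exp(C|y|)$. At $h=0$,

$$G=\xi_1H_1+\xi_2H_2/2+(\kappa-\kappa_0)H_3/6.$$

For $k\in\{\phi,K\}$, put $I_k(\mu)=\int k(y)G(y+\mu)\,dy$, which is smooth in $(\mu,\xi,\pi,h)$. By (A.3), the first design point contributes

$$-h^3\big(\pi q\{I_\phi(\mu_1)-I_\phi(\mu_2)\},\ \ \pi I_K(\mu_1),\ \ qI_K(\mu_2)\big)$$

to the equations for $\pi,\mu_1,\mu_2$. At $h=0$,

$$I_K(0)=\gamma_1\xi_1+\gamma_3(\kappa-\kappa_0)/6,\qquad I_K'(0)=\gamma_1\xi_2,\qquad I_\phi'(0)=\xi_1.$$

At the second design point, the overlap of the components and its derivatives vanish at a Gaussian rate as $M\to\infty$. Its contribution to the equation for $\pi$ and to the two remaining equations tends to

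$$th^4\big(\tfrac14-\pi,\ \ \tfrac14\mathrm E\psi(e-\xi_3),\ \ \tfrac34\mathrm E\psi(e-\xi_4)\big).$$

For fixed $h$ and $M$, the third point contributes $\eta$ times a smooth function.

Recombine the equations for $\mu_1,\mu_2$ to form $I_K(\mu_1)$ and $\{I_K(\mu_1)-I_K(\mu_2)\}/d$. Divide the equation for $\pi$ by $h^4$, and remove the constant factors from the other two. This gives $\mathbf F=U(\theta)S(\theta)$, with $U(\theta)$ smooth and invertible. For each $h$, take $M$ large enough and then $\eta$ small enough. As $h\to0$, the coordinates $F_1,\dots,F_5$ of $\mathbf F$ then converge to

$$\gamma_1\xi_1+\frac{\gamma_3}6(\kappa-\kappa_0),\quad\gamma_1\xi_2,\quad\mathrm E\psi(e-\xi_3),\quad\mathrm E\psi(e-\xi_4),\quad-\sqrt{\pi q}\,\xi_1+t(\tfrac14-\pi).$$

*Reduction to one variable.* The first four limits have a nonsingular derivative in $\xi$ at the true parameter. Setting them to zero, solving for $\xi$ and substituting into the fifth gives

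$$\varphi(\pi)=\frac{\gamma_3}{6\gamma_1}\{1-2\pi-\kappa_0\sqrt{\pi q}\}+t(\tfrac14-\pi).$$

Here $\varphi''(1/4)<0$ and $\varphi'(1/4)=t_*-t$, where $t_*=-4\gamma_3/(9\gamma_1)>0$.

Fix $h$ small. The implicit function theorem gives the corresponding reduced function $\varphi_h$ for $\mathbf F$ itself, and $\varphi_h(1/4)=0$ because $S(\theta_0)=0$. By $C^2$ convergence, $\varphi_h''(1/4)<0$ for all $t\in[t_*/2,2t_*]$, and $\varphi_h'(1/4)$ has opposite signs at the ends of this interval. It is continuous in $t$, so we may fix $t$ with $\varphi_h'(1/4)=0$. Then $\varphi_h\le0$ near $1/4$.

Let $\bar F=(F_1,\dots,F_4)^T$ and use $(\bar F,\pi)$ as local coordinates. For some constant vector $c$,

$$F_5=\varphi_h(\pi)+c^T\bar F+o(\|\bar F\|)\qquad\text{as }\theta\to\theta_0.$$

The nonzero vector $v=U(\theta_0)^T(-c^T,1)^T$ therefore satisfies

$$v^TS(\theta)\le o(\|S(\theta)\|).\tag{A.5}$$

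*The sample equations.* The design is bounded, so the Lipschitz constant of $\Psi$ in Lemma 3 is square integrable. The empirical process of such a Lipschitz parametric class is asymptotically equicontinuous (van der Vaart, 1998, Example 19.7 and Lemma 19.24). Hence, if $\tilde\theta_n\xrightarrow{p}\theta_0$,

$$\sqrt nS_n(\tilde\theta_n)=\sqrt nS(\tilde\theta_n)+\sqrt nS_n(\theta_0)+o_p(1).$$

On the event $S_n(\tilde\theta_n)=0$, this and (A.5) imply $v^T\sqrt nS_n(\theta_0)\ge-o_p(1)$. The left side converges in law to $N(0,v^TBv)$, and $v^TBv>0$ by Lemma 1. The upper limit of the probability of the event is therefore at most $1/2$. ∎
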